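# Gain Selection and Convergence Time for Nonnegative-Surplus Resource Allocation Over Directed Rings

Claude

*Autonomous unpublished manuscript*

***Abstract*—The nonnegative-surplus algorithm of Xu, Han, Cai, Lin, Yan and Fu solves the distributed resource allocation problem for every gain $c\in(0,1)$. This paper asks which gain is best and how fast the algorithm then is. We treat a static directed ring of $n$ agents with a common gain, inactive state constraints, and costs whose second derivatives lie in a fixed interval $[1,\kappa]$. For a suitable $c$ of order $n^{-3/2}/\ln n$, a gap that bounds the error is halved every $O(n^{3/2}\ln^2n)$ iterations. On the same ring, push-sum needs order $n^2$ iterations, and the same algorithm with a signed surplus needs at least order $n^3$ at every stable gain. We also show that the worst-case halving time $T$ satisfies $\ln T\asymp c^{2/3}n+\ln(1/c)$, uniformly in $n$ and $c$. The lower bound assumes $\kappa\ge2$ and $c\le c_0\kappa$, where $c_0$ is an absolute constant. In that range no gain improves the exponent $3/2$, and polynomial time requires $c=O((\ln n/n)^{3/2})$.**

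***Index Terms*—Distributed optimization, resource allocation, convergence time, travelling waves.**

## I. Introduction

In a resource allocation problem, $n$ agents divide a fixed amount of a resource so as to minimize the sum of their convex costs. Over a digraph, a consensus step on the marginal costs need not preserve the allocated total. Surplus algorithms store the discrepancy in an extra variable and feed it back through a gain.

With a signed surplus, the gain must be small in a way that depends on the network [2], [3]. Cai and Ishii [4] removed this requirement for averaging by allowing the consensus term only to decrease a state, which keeps the surplus nonnegative. Xu *et al.* [1] carried the idea over to resource allocation and proved convergence for every relative gain in $(0,1)$.

The one-sided rule is usually regarded as giving up speed in return for safety. A simulation in [4] finds it about twice as slow as the signed rule. The conclusion of [1] likewise expects a signed surplus to be faster, and the simulations there favor the largest gain. Zhang, You and Cai [5] describe the method as slower and note that it has no explicit rate. Linear rates are known for gradient tracking with small step sizes [5], [6], but those analyses do not cover the one-sided rule.

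This paper asks how fast the one-sided rule is at its best gain. We study the directed ring, where push-sum [7] takes the diffusive time $\Theta(n^2)$ and where linear second-order protocols lose stability as $n$ grows [8]. The following table collects the worst-case times, with the weights of [1] and under the assumptions of Section II.

| Method | Iterations |
|---|---|
| Signed surplus, any stable gain (Proposition 1) | $\Omega(n^3)$ |
| Push-sum | $\Theta(n^2)$ |
| Nonnegative surplus, tuned gain (Theorem 1) | $O(n^{3/2}\ln^2 n)$ |

Thus the one-sided rule accelerates the iteration. We also determine the logarithm of the convergence time, up to constant factors, as a function of both $n$ and $c$ (for $\kappa\ge2$ and $c\le c_0\kappa$). This shows that the exponent $3/2$ is optimal in that range. Optimality here refers to the choice of gain. Other protocols that know $n$, such as flooding or lifted Markov chains [9], can average on a ring in linear time.

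The fast rate rests on a maximum principle in the style of Li and Yau [10]. The lower bound comes from an exact travelling wave. Its construction is guided by the theory of fronts with a cutoff [11], and it borrows the use of a finite window and a topological argument from reaction–diffusion theory [12]. Rotating waves of a different kind, in directed rings of oscillators, are studied in [13].

Section II formulates the problem and Section III states the results. Section IV proves the upper bounds, Section V proves the lower bound, and Section VI concludes. Technical lemmas are proved in the appendix.

*Notation:* We write $t^\pm=\max\{\pm t,0\}$, $(Pf)_i=(f_i+f_{i-1})/2$ and $(\nabla f)_i=f_i-f_{i-1}$. Operations on vectors are entrywise. The relation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. Constants $C$ depend only on $\kappa$ and may change from line to line.

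## II. Preliminaries and Problem Formulation

### A. The Algorithm on a Directed Ring

The problem is to minimize $\sum_iF_i(x_i)$ subject to $\sum_ix_i=d$. Its solution is denoted by $x^*$. The interval constraints of [1] are taken wide enough never to be active.

*Assumption 1:* Each $F_i$ is twice continuously differentiable, with $1\le F_i''\le\kappa$. ▲

*Assumption 2:* The digraph is the static ring with edges $(i-1,i)$, $i\in\mathbb Z/n\mathbb Z$, $n\ge3$. All agents use the same gain $c\in(0,1)$. ▲

Both assumptions hold throughout. Put $\epsilon=c/2$ and $\phi_i=(F_i')^{-1}$. Starting from any $\lambda(0)$ and $s(0)\ge0$ with $\sum_i(x_i(0)+s_i(0))=d$, Algorithm 1 of [1] reads

$$
\begin{aligned}
\lambda(k+1)&=\lambda(k)-u(k)+\epsilon s(k),\qquad u=\tfrac12(\nabla\lambda)^+,\\
s(k+1)&=Ps(k)-(x(k+1)-x(k)),\qquad x_i=\phi_i(\lambda_i).
\end{aligned}\tag{1}
$$

We often omit the argument $k$. By the mean value theorem,

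$$
s(k+1)=Ps+f\ \ge\ (P-\epsilon)s+u/\kappa\ \ge\ 0,\tag{2}
$$

where $f_i=\theta_i(u_i-\epsilon s_i)$ for some $\theta_i\in[1/\kappa,1]$. Since $\lambda-u=\min\{\lambda,P\lambda\}$, the minimum $m(k)=\min_i\lambda_i(k)$ is nondecreasing, as shown in [1].

We use the standard local estimates for the binomial distribution. In particular, for $1\le\tau\le3n^2$ the convolution kernel of $P^\tau$ on the ring satisfies

$$
\|P^\tau\|_\infty+\|\nabla P^\tau\|_1\lesssim\tau^{-1/2},\qquad
\|\nabla P^\tau\|_\infty+\|\nabla^2P^\tau\|_1\lesssim\tau^{-1}.\tag{3}
$$

### B. Convergence Time

Following the Lyapunov function of [4], define the gap

$$D(k)=d-\sum_i\phi_i(m(k)).$$

It is nonincreasing. With $V=\sum_i(\lambda_i-m)$, conservation of $\sum_i(x_i+s_i)$ gives

$$
V/\kappa+\|s\|_1\le D\le V+\|s\|_1,\qquad D(0)-D(k)\ge\frac n\kappa\,(m(k)-m(0)).\tag{4}
$$

Both $x_i$ and $x_i^*$ are at least $\phi_i(m)$, so $\|x-x^*\|_1+\|s\|_1\le2D$. Going around the ring gives

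$$
\max_i\lambda_i-m\le2\|u\|_1,\qquad V\le2n\|u\|_1.\tag{5}
$$

Let $T(n,c)$ be the least $k$ such that $D(k)\le D(0)/2$ for all admissible costs and initial states. For costs $x^2/2$ and constant vectors $\lambda(0),s(0)$, we have $D(k)=(1-\epsilon)^kD(0)$. Hence

$$T(n,c)\ge\max\{2,1/c\}.\tag{6}$$

## III. Main Results

The first theorem shows that (6) is nearly attained for gains far above $n^{-2}$.

*Theorem 1:* There is $\alpha=\alpha(\kappa)>0$ such that

$$T(n,c)\lesssim\frac{\ln n}{c}\qquad\text{whenever}\qquad n^{-2}\le c\le\frac{\alpha}{n^{3/2}\ln n}.\quad▲$$

*Theorem 2:* For all $n\ge3$ and $c\in(0,1)$,

$$\ln T(n,c)\lesssim c^{2/3}n+\ln(1/c).$$

There is an absolute constant $c_0>0$ such that the reverse inequality also holds if $\kappa\ge2$ and $c\le c_0\kappa$. ▲

The condition $c\le c_0\kappa$ excludes no gain once $\kappa\ge1/c_0$.

*Corollary 1:* Fix $\kappa\ge2$ and consider gains $c<\min\{1,c_0\kappa\}$. For large $n$,

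$$(n/\ln n)^{3/2}\lesssim\inf_cT(n,c)\lesssim n^{3/2}\ln^2n.$$

A sequence of such gains $c_n$ gives polynomially bounded time if and only if $1/c_n$ is polynomially bounded and $c_n=O((\ln n/n)^{3/2})$. ▲

*Proof:* The upper bound is Theorem 1. If $c\ge C(\ln n/n)^{3/2}$ with $C$ large, Theorem 2 gives $T\ge n^2$. For smaller $c$, use (6). The last assertion is immediate from Theorem 2. ■

For comparison, the signed iteration is (1) with $u=\frac12\nabla\lambda$.

*Proposition 1:* For costs $x^2/2$, if all trajectories of the signed iteration are bounded, then $c=O(n^{-3})$. Halving a constant initial surplus then takes $\Omega(n^3)$ iterations. ▲

*Proof:* Put $l=(1-e^{-2\pi\mathrm i/n})/2$, so that $1/l=1-\mathrm i\cot(\pi/n)$. The first Fourier mode has eigenvalues $1-t_\pm$, where $t_\pm$ solve $t^2-(2l+\epsilon)t+l^2=0$. Boundedness requires $\operatorname{Re}(1/t_\pm)\ge\frac12$. Adding the two conditions gives $2+\epsilon(1-\cot^2(\pi/n))\ge1$, so $\epsilon=O(n^{-2})$. Therefore

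$$1/t_\pm=1/l\pm(1+o(1))\sqrt\epsilon\,l^{-3/2}.$$

The argument of $l^{-3/2}$ tends to $-3\pi/4$, so the conditions force $\epsilon n^3=O(1)$. A constant surplus decays as $(1-\epsilon)^k$. ■

*Remark 1:* On this ring push-sum reduces to $x\mapsto Px$, whose second largest eigenvalue modulus is $\cos(\pi/n)$. This gives the entry $\Theta(n^2)$ in the table. ▲

*Remark 2:* Informally, the surplus travels at speed $1/2$ and is absorbed in time $1/\epsilon$. An upward step in $\lambda$ releases new surplus and lags behind at a relative speed of order $\epsilon^{1/3}$. It therefore spreads the surplus over about $\epsilon^{-2/3}$ agents. The best gain makes this length comparable to $n$. ▲

## IV. Convergence Analysis

### A. The Fast Regime

Rescaling $x,\lambda,s$ by a common factor preserves Assumption 1, so we take $D(0)=1$. Fix a large integer $K$ and put $W=Kn$. Constants in this subsection do not depend on $K$. The symbol $o(\cdot)$ refers to $\alpha\to0$ with $K$ fixed. Under the hypothesis of Theorem 1, this limit forces $n\to\infty$ and $\epsilon n^{3/2}\ln n\to0$.

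The first lemma shows that the trajectory becomes smooth along the ring.

*Lemma 1:* For small $\alpha$ there are times $k_0<k_1<\cdots$, with $k_0\lesssim1/\epsilon$ and $W\le k_{j+1}-k_j\le2W$, such that

$$\|u(k_j)\|_1\le4\epsilon,\qquad\sum_{k_j\le k<k_{j+1}}\|u(k)\|_1\le8\epsilon W.$$

For $k\ge k_0$, we have $V\le3n\epsilon$ and

$$
\|s\|_\infty\lesssim\frac1{\sqrt n},\quad
\|u\|_\infty\lesssim\frac\epsilon{\sqrt W},\quad
\|f\|_\infty\lesssim\frac\epsilon{\sqrt n},\quad
\|\nabla s\|_\infty\lesssim\epsilon\ln n,\quad
\|\nabla^2s\|_\infty\lesssim\frac{\epsilon\ln n}{\sqrt n}.\quad▲
$$

Put $y_i=2u_{i+1}$ and $\bar s_i=(s_i+s_{i+1})/2$. The increase of $\lambda$ seen by an observer moving at speed $1/2$ is

$$
\begin{aligned}
Z_i(k)&:=\tfrac12\big(\lambda_i(k+1)+\lambda_{i+1}(k+1)\big)-\lambda_i(k)\\
&=\tfrac14(\nabla y)_i-\tfrac12(\lambda_{i+1}-\lambda_i)^-+\epsilon\bar s_i.
\end{aligned}\tag{7}
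$$

Let $\bar Z=\max_iZ_i^+$ and $R_j=m(k_{j+1})-m(k_j)$. The second lemma bounds this increase, at every agent, by the rise of the minimum.

*Lemma 2:* For small $\alpha$, we have $\bar Z(k)\le\bar Z(k_j)+\epsilon/W$ for $k_j\le k\le k_{j+1}$, and

$$\bar Z(k_{j+1})\le\tfrac12\bar Z(k_j)+C(\epsilon+R_j)/W.\quad▲$$

*Proof of Theorem 1:* Multiply (7) by $y_i$ and sum over $i$. Since $\langle y,\nabla y\rangle\ge0$ and $y_i(\lambda_{i+1}-\lambda_i)^-=0$,

$$2\epsilon\langle Ps,u\rangle=\epsilon\langle y,\bar s\rangle\le\langle y,Z\rangle\le2\bar Z\|u\|_1.$$

Now square (2), using $Ps\ge s/2$ and $\|f\|_2^2\lesssim\epsilon^2$. This gives

$$\|s(k+1)\|_2^2\le(1-\epsilon/\kappa)\|s\|_2^2+2\bar Z\|u\|_1/\epsilon+C\epsilon^2.$$

Put $q=(1-\epsilon/\kappa)^W$, which is at least $3/4$ for small $\alpha$. Lemmas 1 and 2 yield

$$\|s(k_{j+1})\|_2^2\le q\|s(k_j)\|_2^2+C\big(W\bar Z(k_j)+\epsilon\big).$$

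For a large constant $C'$, the quantity $Y_j=\|s(k_j)\|_2^2+C'W\bar Z(k_j)$ therefore satisfies

$$Y_{j+1}\le qY_j+C(\epsilon+R_j),\qquad Y_0\lesssim1.$$

Take $j=\lceil2\kappa\ln n/(\epsilon W)\rceil$, so that $k_j\lesssim\epsilon^{-1}\ln n$. Suppose that $D(k_j)\ge1-\eta$. By (4), the total rise of the minimum is at most $\kappa\eta/n$. Hence

$$\|s(k_j)\|_2^2\le C\Big(\frac1{n^2}+\frac1{Kn}+\frac\eta n\Big).$$

On the other hand, $\|s(k_j)\|_1\ge1-\eta-3n\epsilon\ge\frac12$, so $\|s(k_j)\|_2^2\ge1/(4n)$. These bounds contradict each other if $K$ is large, $\eta$ is small, and then $\alpha$ is small.

Thus, from any state, $D$ shrinks by the factor $1-\eta$ within $C\epsilon^{-1}\ln n$ iterations. Repeating this $\lceil1/\eta\rceil$ times halves it. ■

### B. Arbitrary Gains

*Proof of the upper bound in Theorem 2:* By (2), (4) and (5), after one iteration some agent has surplus $s_*\ge D(0)/(2\kappa n^2)$. Call it agent $0$ and restart the clock.

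It suffices to show that $m$ rises by $s_*(c/n)^{O(1)}e^{-O(c^{2/3}n)}$ within $(n/c)^{O(1)}$ steps. Indeed, (4) then bounds $T$, and $\ln n\le c^{2/3}n+\ln(1/c)$.

We always have $s_j(j)\ge2^{-j}s_*$ and

$$\lambda_i(k+1)-m(0)\ge\tfrac12(\lambda_i(k)-m(0))+\epsilon s_i(k).$$

Hence $m(n)-m(0)\ge\epsilon2^{-n}s_*$. This settles the case in which $\epsilon$ is bounded below.

Now put $\ell=\lceil A\epsilon^{-1/3}\rceil$, with $A$ a large constant, and assume $\epsilon$ is so small that $\epsilon\ell^2\le1$. Extend the trajectory periodically to $\mathbb Z$, and label agent $i$ at time $k$ by $z=i-k/2$. In these coordinates $P$ averages the values at $z\pm\frac12$. Put

$$k_*=20\ell(n+2\ell),\qquad h=C^{-1}\epsilon s_*(1-2\epsilon)^{k_*}k_*^{-1/2}.$$

Since $P-\epsilon\ge(1-2\epsilon)P$ entrywise, (2) shows that $\lambda\ge m(0)+h$ at the site $z\in\{0,\frac12\}$ for $3\le k\le k_*$. For these times define

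$$g(z,k)=\max_{z\le z'<0}\,[m(0)+h-\lambda(z',k)]^+\quad(z<0),$$

and $g=0$ for $z\ge0$. This function is nonincreasing in $z$. Therefore (1) gives, for $z<0$,

$$
m(0)+h-\lambda(z,k+1)\le Pg(z,k)-\epsilon s(z+\tfrac12,k),\qquad g(z,k+1)\le Pg(z,k).\tag{8}
$$

We claim that

$$g(z,k)\le H(z,k):=h\exp\big(1-z/\ell-k/(20\ell^2)\big).$$

This is trivial for $k\le20\ell^2$. Suppose it first fails at time $k+1$. Since $H$ decreases in $z$, there is $z<0$ with

$$m(0)+h-\lambda(z,k+1)>H_0:=H(z,k+1).$$

As $PH(z,k)\le(1+\ell^{-2})H_0$, (8) implies

$$\epsilon s(z+\tfrac12,k)<H_0/\ell^2.\tag{9}$$

Let $\ell^2\le\tau\le2\ell^2$ and $k'=k+1-\tau$. By (8), $H_0<P^\tau g(z,k')$. For a large absolute constant $K_0$, the sites to the left of $z-K_0\ell$ contribute at most $H_0/10$ to this average, because $g\le H$ at time $k'$.

Hence $g(\cdot,k')\ge0.9H_0$ at the first site at or beyond $z-K_0\ell$. At the first site at or beyond $z+\ell$, it is at most $e^{-0.9}H_0<H_0/2$. So $\lambda(\cdot,k')$ rises by at least $0.4H_0$ somewhere between these two sites, and the sum of $u(\cdot,k')$ between them is at least $H_0/5$.

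By (2) and the binomial lower bound, each such $k'$ contributes at least $H_0/(C\ell)$ to $s(z+\frac12,k)$. Summing over $\tau$ gives $s(z+\frac12,k)\ge\ell H_0/C$. This contradicts (9) when $A^3>C$, and the claim follows.

At time $k_*$ the claim gives $g\le h/e$ for $z\ge-n$. Thus $m(k_*)\ge m(0)+h/2$. Since $\epsilon k_*\lesssim\epsilon^{2/3}n+1$, the proof is complete. ■

## V. Travelling Waves and the Lower Bound

For a positive integer $a$, put

$$b=2a+1,\qquad v=\frac ab,\qquad w=\frac12-v=\frac1{2b},\qquad\Lambda=w^2n.$$

*Theorem 3:* There are absolute constants $w_0,C_0,\alpha_0>0$ with the following property. If $w\le w_0$ and $\Lambda\ge C_0\ln(1/w)$, then for some $\epsilon\in[2w^3,2.5w^3]$ the iteration (1) with costs $x^2/2$ has a trajectory satisfying

$$D(jb)=\rho^{jb}D(0)>0\quad(j\ge0),\qquad\rho\ge1-e^{-\alpha_0\Lambda}.\quad▲$$

*Proof of the lower bound in Theorem 2:* Put $c'=\min\{c,2c_0\}$. If $c_0$ is small, some $a$ satisfies $w\le w_0$ and $c'/8\le w^3\le c'/5$. Then $\Lambda\asymp c^{2/3}n$. If $\Lambda<C_0\ln(1/w)$, the bound follows from (6).

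Otherwise take $\epsilon$ from Theorem 3. The number $q=c/(2\epsilon)$ lies in $[1,\kappa]$. With costs $qx^2/2$ and gain $c$, the pair $(x,s)$ follows the iteration of Theorem 3. Hence $T\ge\frac12e^{\alpha_0\Lambda}-b$. For large $C_0$, this and (6) give the bound. ■

We now prove Theorem 3. All constants in its proof are absolute, and $o(1)$ refers to $w\to0$.

### A. Linear Estimates

Profiles are functions on $\Gamma=b^{-1}\mathbb Z$, and positions are rounded to $\Gamma$ when necessary. The operators $P$ and $\nabla$ still use unit shifts, and $Ef(\xi)=f(\xi-v)$.

A hat denotes the factor by which an operator multiplies $e^{\gamma\xi}$. These factors have period $2\pi b\mathrm i$, and we count zeros and poles modulo this period. For $\epsilon=\omega w^3$ with $\omega\in[2,2.5]$, and $1-w^{10}\le\rho\le1$, define

$$
\hat G=\frac1{\rho\hat E-\hat P+\epsilon},\qquad
M=\frac{\hat P+\frac\epsilon2\hat\nabla\hat G}{\rho\hat E},\qquad
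\Delta=\frac{\rho\hat E-\hat P}{\hat G}-\frac\epsilon2\hat\nabla.
$$

Let $\mu=\mu(\epsilon,\rho)$ be the minimum of $(M(\gamma)-1)/w^2$ on $[2w,3w]$, and let $\gamma_c$ attain it.

*Lemma 3:* For small $w$ the following statements hold.

1) The only poles of $\hat G$ with $|\operatorname{Re}\gamma|\le10w$ are simple ones at $\gamma_+=(8+o(1))w$ and $-\gamma_-=-(\omega+o(1))w^2$. On $\operatorname{Re}\gamma=-w$, we have $|\hat G|\lesssim w^{-2}$.

2) The number $\mu$ increases with $\epsilon$, is negative at $\omega=2$, and exceeds a positive constant at $\omega=2.5$. Also $|\mu(\epsilon,\rho)-\mu(\epsilon,1)|\lesssim(1-\rho)/w^2$, and
$$|M(\gamma_c+\mathrm i\theta)|\le1+w^2\mu^+-C^{-1}\min\{\theta^2,w^2\}\qquad(|\theta|\le\pi b).$$

3) Fix $\beta\in(0,1]$. If $\mu>0$ is small, the zeros of $\Delta$ with $\beta w/2\le\operatorname{Re}\gamma\le9w$ form one simple conjugate pair. Their imaginary parts $\pm\theta$ satisfy $2w\sqrt\mu\le\theta\le w$. On the two boundary lines, $|\Delta|\gtrsim w^4$. ▲

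*Lemma 4:* For bounded $g\ge0$, the bounded solution of $(\rho E-P+\epsilon)S=g$ is $S=G*g$, where

$$G(\xi)\asymp\min\{e^{\gamma_+\xi},e^{-\gamma_-\xi}\},\qquad\nabla G(\xi)\le-C^{-1}w^2G(\xi)\quad(\xi\ge\Lambda/w).$$

In particular, $g\lesssim S$ and

$$e^{-\gamma_-t}S(\xi)\lesssim S(\xi+t)\lesssim e^{\gamma_+t}S(\xi)\qquad(t\ge0).\tag{10}$$

▲

### B. A Truncated Problem

Lemmas 5 and 7 below provide absolute constants $c_*>0$ and $\beta\in(0,1]$. Set

$$\alpha_0=\min\Big\{\frac12,\frac{\sqrt{c_*}}{200}\Big\},\quad\delta=e^{-\alpha_0\Lambda},\quad L=\Big\lceil\frac{21\Lambda}{\beta w}\Big\rceil,\quad N=bn.$$

Let $\epsilon_1=2w^3$, and define $\epsilon_2$ by $\mu(\epsilon_2,1)=(100/\Lambda)^2$.

The symbol $\Pi$ stands for any factor of the form $(\Lambda/w)^{O(1)}e^{O(w\Lambda)}$. Examples are $N$ and $e^{\gamma_-L}$. For any fixed $\eta>0$, each such factor is at most $e^{\eta\Lambda}$ once $w_0$ is small and $C_0$ is large.

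Consider the simplex of $n$-periodic pairs $X,S\ge0$ on $\Gamma$ for which $X+S$ has sum $1$ over a period. Put $p=\nabla X$. Let $u=p^+/2$ on the window $[0,L]$ and $u=0$ on $(L,n)$. Define

$$r=\min(X-u+\epsilon S),\qquad\sigma=(rN-\delta)^+,\qquad\rho=1-\min\{rN,\delta\}.$$

We look for solutions of

$$
\rho EX=X-u+\epsilon S-r,\qquad\rho ES=(P-\epsilon)S+u+\sigma\mathbf 1_{L+n\mathbb Z}.\tag{11}
$$

The right-hand sides are nonnegative and have total sum $\rho$. Applying $(\rho E)^{-1}$ to them therefore defines a continuous self-map of the simplex, and its fixed points solve (11).

Browder's theorem [14] states that if $\mathcal K\subset\mathbb R^d$ is nonempty, compact and convex, and $\Phi:\mathcal K\times[\epsilon_1,\epsilon_2]\to\mathcal K$ is continuous, then $\{(z,\epsilon):\Phi(z,\epsilon)=z\}$ contains a connected set meeting both $\epsilon=\epsilon_1$ and $\epsilon=\epsilon_2$. Let $\mathcal C$ be such a set for (11). We shall find a member of $\mathcal C$ on which the truncation has no effect.

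Call $\xi\in[0,L]$ *active* if $p(\xi)>0$. Let $\xi_0$ and $\xi_1$ be the first and last active points. Let $\mathcal A\subset\mathcal C$ consist of the solutions that have an active point in $[0,L/4]$. This set is open in $\mathcal C$.

*Lemma 5:* For a solution in $\mathcal A$, if $1/w\le t\le L/2$ and $w^2t^2\mu^+\le c_*$, then

$$S(\xi_0+t)\ge e^{2wt}S(0)/\Pi.$$

The value $t=\alpha_0\Lambda/w$ always satisfies these conditions. ▲

*Lemma 6:* Every solution in $\mathcal C$ has $\sigma=0$ and

$$r\lesssim S(0),\qquad\max S\ge1/\Pi,\qquad\min S\ge e^{-3\Lambda}/\Pi.$$

Solutions outside $\mathcal A$ also have $S(0)\lesssim e^{-\Lambda}$. ▲

*Lemma 7:* Suppose a solution in $\mathcal C$ has $S\ge w^{-4}NS(0)$ on $[\zeta_0,L]$, where $\zeta_0\ge0$. Then every point of $[\zeta_0+7b,\xi_1-3b]$ is active. For $\xi<\xi'$ in this interval,

$$S(\xi')\gtrsim w^2e^{\beta w(\xi'-\xi)}S(\xi).\quad▲$$

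*Proof of Theorem 3:* There are four steps.

*Step 1: Solutions in $\mathcal A$ have $\xi_1\le L/2$ and $\epsilon\ne\epsilon_1$.*

By Lemma 5 and (10), Lemma 7 applies with $\zeta_0=\xi_0+\alpha_0\Lambda/w$. Since $e^{-3\Lambda}/\Pi\le S\le1$, it gives $\xi_1-\zeta_0\le4\Lambda/(\beta w)$. Hence $\xi_1\le L/2$.

If $\epsilon=\epsilon_1$, then $\mu<0$. Lemma 5 with $t=L/2$ gives $S(0)\le\Pi e^{-21\Lambda}$, which contradicts Lemma 6.

*Step 2: Solutions in $\mathcal C$ with $\epsilon=\epsilon_2$ belong to $\mathcal A$.*

Suppose one does not. Lemmas 4 and 6 give $S(0)\lesssim e^{-\Lambda}$ and $S(\xi_1)\ge1/\Pi$. By (10), Lemma 7 applies with $\zeta_0=\xi_1-\Lambda/(10w)$. We obtain an active interval $[\zeta,\zeta']$ of length at least $\Lambda/(11w)$.

Inside this interval the equations are linear:

$$(\rho E-P)u=\tfrac\epsilon2\nabla S,\qquad u=(\rho E-P+\epsilon)S.$$

So the operator with symbol $\Delta$ maps $S\mathbf 1_{[\zeta,\zeta']}$ to a sum of two functions. They are supported within distance $2$ of $\zeta$ and $\zeta'$, and have sizes $O(S(\zeta))$ and $O(S(\zeta'))$.

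Apply Fourier inversion on the line $\operatorname{Re}\gamma=9w$. For the term at $\zeta$, move the line to $\operatorname{Re}\gamma=\beta w/2$. Let $\gamma_0\pm\mathrm i\theta$ be the zeros from Lemma 3. For some complex number $A$,

$$
S(\xi)=\operatorname{Re}\big(Ae^{(\gamma_0+\mathrm i\theta)\xi}\big)
+O\big(\Pi S(\zeta)e^{\beta w(\xi-\zeta)/2}\big)
+O\big(\Pi S(\zeta')e^{-9w(\zeta'-\xi)}\big).
$$

On the middle third of the interval, each error is less than $S(\xi)/4$, by Lemma 7 and (10) respectively. Thus $\operatorname{Re}(Ae^{\mathrm i\theta\xi})>0$ on an interval of length $\Lambda/(33w)$. This is impossible: since $190w/\Lambda\le\theta\le w$, the phase advances there by more than $5$, in small steps.

*Step 3: For some solution the truncation has no effect.*

By Steps 1 and 2, $\mathcal A$ is a nonempty proper open subset of the connected set $\mathcal C$. Choose a solution in its closure but outside it. All its active points lie in $(L/4,L/2]$.

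For $L-n<\xi<v$, Lemmas 4 and 6 show that the sources to the left of $\xi$ contribute at most $-e^{-3\Lambda}/\Pi$ to $\nabla S(\xi)$. Those to the right contribute $O(e^{-21\Lambda})$. Hence $\nabla S<0$ there, and (11) gives

$$\rho p(\xi-v)=p(\xi)+\epsilon\nabla S(\xi)\le p(\xi).$$

Since $p\le0$ on $[0,v)$, induction gives $p\le0$ on $(L-n,0)$. Therefore $u=p^+/2$ everywhere. Also $\sigma=0$ by Lemma 6.

*Step 4: Construction of the trajectory.*

By (11) and Step 3,

$$\lambda_i(k)=x_i(k)=\rho^kX(i-vk)+r\sum_{j<k}\rho^j,\qquad s_i(k)=\rho^kS(i-vk)$$

solves (1). Every $b$ steps the profile moves by $a$ agents and is multiplied by $\rho^b$. Since $S>0$ and $\rho\ge1-\delta$, the theorem follows. ■

*Remark 3:* The slow instances have identical quadratic costs. Their common curvature is selected by the fixed point argument, and lies in $[1,2]$ when $c\le2c_0$. We do not claim a wave for every prescribed pair of gain and curvature. ▲

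## VI. Conclusion

On a static directed ring with bounded curvature and inactive state constraints, the one-sided update lets a surplus algorithm converge in $n^{3/2}$ iterations, up to logarithmic factors. This is faster than push-sum, and about the square root of the lower bound for the signed iteration. In the range covered by Theorem 2, larger gains cost a factor exponential in $c^{2/3}n$. So although convergence needs no knowledge of $n$, a common gain that is fast in the worst case does. It remains open to remove the logarithmic gap in Corollary 1, to treat other digraphs, and to tune the gain by a local rule.

## Appendix

*Proof of Lemma 1:* By (1), (4) and (5),

$$V(k+1)\le V-\|u\|_1+\epsilon\le\Big(1-\frac1{2n}\Big)V+\epsilon.$$

So $V\le3n\epsilon$ after $O(n\ln n)$ steps. From then on, the sum of $\|u\|_1$ over any $\tau\ge n$ consecutive steps is at most $4\epsilon\tau$. This provides the times $k_j$. Iterating $s(k+1)\le Ps+u$ for $n$ steps gives $\|s\|_\infty\lesssim n^{-1/2}+n\epsilon\lesssim n^{-1/2}$.

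With $\tau_1=\lceil1/\epsilon\rceil$, write

$$s(k)=P^{\tau_1}s(k-\tau_1)+\sum_{\tau<\tau_1}P^\tau f(k-1-\tau).\tag{12}$$

Apply $\nabla$ and use (3). Bound the terms with $\tau<n$ through $\|f\|_\infty$, and the others through $\|f\|_1\le\|u\|_1+\epsilon$, in blocks of $n$. This gives

$$\|\nabla s(k)\|_\infty\lesssim\sqrt n\max_{k-n\le k'<k}\|u(k')\|_\infty+\epsilon\ln n.\tag{13}$$

Applying $\nabla$ to the first line of (1) gives

$$u(k+1)\le\big[Pu+\tfrac\epsilon2\nabla s\big]^+.\tag{14}$$

Iterate (14) from a time $k_j\in[k-3W,k-W]$, and use (13). We obtain

$$\|u(k)\|_\infty\lesssim\frac\epsilon{\sqrt W}+\epsilon W\sqrt n\max_{k-4W\le k'<k}\|u(k')\|_\infty+\epsilon^2W\ln n.$$

The coefficient of the maximum is $o(1)$, and the last term is $o(\epsilon/\sqrt W)$. Since $\|u\|_\infty\le\kappa$ always, $\|u\|_\infty\lesssim\epsilon/\sqrt W$ after a further $O(W\ln n)=o(1/\epsilon)$ steps.

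The bounds on $f$ and $\nabla s$ follow. Applying $\nabla^2$ to (12) and using $\|\nabla^2P^\tau\|_1\lesssim1/(1+\tau)$ gives the last bound. Finally, discard the times $k_j$ that precede these transients. ■

*Proof of Lemma 2:* Let $A_k$ be the stochastic matrix whose $i$-th row is that of $P$ if $\lambda_i>\lambda_{i-1}$, and that of the identity otherwise. Then $\lambda(k+1)=A_k\lambda+\epsilon s$, and $\min\{g,Pg\}\le A_kg$ for every vector $g$.

Apply this inequality to $\lambda(k+1)$ and to its shift. It gives

$$Z(k+1)\le A_kZ(k)+\epsilon\big(\bar s(k+1)-s(k)\big)\le A_kZ(k)+o(\epsilon/W^2),\tag{15}$$

because $\|\bar s(k+1)-s(k)\|_\infty\le\|\nabla^2s\|_\infty+\|f\|_\infty$. This proves the first assertion.

We also have

$$(Py)^2\le A_k(y^2)-\tfrac14(\nabla y)^2.$$

In a row of $P$ this is an identity, and in the other rows it follows from $y_{i-1}=0$. With (14) and Lemma 1, it gives

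$$y(k+1)^2\le A_k(y^2)-\tfrac14(\nabla y)^2+o(\epsilon^2/W^2).\tag{16}$$

By (7),

$$A_kZ\le\tfrac12Z+\tfrac12\bar Z\le\tfrac18|\nabla y|+\tfrac\epsilon2s+\tfrac12\bar Z+o(\epsilon/W).\tag{17}$$

Define

$$Q(k)=(k-k_j)Z(k)-\lambda(k)+\frac W\epsilon\,y(k)^2.$$

For $k_j\le k<k_{j+1}$, inequalities (15)–(17) give

$$
\begin{aligned}
Q(k+1)&\le A_kQ(k)+\tfrac12\bar Z(k_j)+\tfrac18|\nabla y|-\frac W{4\epsilon}(\nabla y)^2+o(\epsilon/W)\\
&\le A_kQ(k)+\tfrac12\bar Z(k_j)+\epsilon/W.
\end{aligned}
$$

By Lemma 1 and (5), $Q(k_j)\le-m(k_j)+C\epsilon$ and $\lambda(k_{j+1})\le m(k_{j+1})+8\epsilon$. Iterating the bound on $\max_iQ_i$ and dividing by $k_{j+1}-k_j$ proves the second assertion. ■

*Proof of Lemma 3:* Write $\gamma=x+\mathrm i(2\pi j+t)$, with $|x|\le10w$, $|t|\le\pi$ and $|j|\le a$. Then

$$R(\gamma):=\hat P/\hat E=e^{2\pi\mathrm ijv}e^{-w(x+\mathrm it)}\cosh\frac{x+\mathrm it}2.$$

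Thus $|R(\gamma)|\le R(x)(1-t^2/C)$, and $R(x)=1+O(w^2)$.

If $j\ne0$, then $jv$ is at distance at least $2w$ from $\mathbb Z$, while the other factors have argument $O(w|t|)$ for $|t|\le1$. Hence $|\rho-R|\gtrsim w+t^2$. If $j=0$ and $|t|\ge C_1w$, with $C_1$ large, then $|\rho-R|\gtrsim t^2$.

In both cases $\epsilon|\hat\nabla\hat G|\le w^2/10$, for $C_1$ large and $w$ small. In these regions, therefore, $|\hat G|\lesssim w^{-2}$ and $|\Delta|\gtrsim w^4$. Also $|M|\le1-w^2$ when $x\in[2w,3w]$, since then $R(x)\le1-1.4w^2$.

In the remaining region, $z=\gamma/w$ is bounded. Taylor expansion gives

$$w^{-2}/\hat G\to z(1-z/8),\qquad w^{-4}\Delta\to z\big[z(1-z/8)^2-\omega/2\big],$$

and, away from $z=0$ and $z=8$,

$$\frac{M-1}{w^2}\to h(z):=-z+\frac{z^2}8+\frac{\omega}{2(1-z/8)}.$$

The convergence is locally uniform, including derivatives in $z$ and $\omega$. Rouché's theorem and expansion at $\gamma=0$ give 1).

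On $[2,3]$ the function $h$ is strictly convex, has an interior minimum, and increases with $\omega$. The minimum is zero at $\omega=64/27$. For real $z\in[2,3]$ we have $\operatorname{Re}h(z+\mathrm iy)\le h(z)-y^2/8$. Moreover $M'(\gamma_c)=0$, and $\partial_\rho M=O(1)$ on $[2w,3w]$. These facts give 2).

At $\omega=64/27$, the limit of $w^{-4}\Delta$ has zeros $0,\frac83,\frac83,\frac{32}3$, and $h''(8/3)=3/8$. For small $\mu>0$, the double zero splits into two solutions of $M=1$, with imaginary parts asymptotic to $\pm w\sqrt{16\mu/3}$. This gives 3). ■

*Proof of Lemma 4:* Let $\mathsf W_\tau$ be the random walk with steps $v$ and $v-1$, taken with probabilities proportional to $\frac12-\epsilon$ and $\frac12$. Its drift is $-(1+o(1))w$. With $q=(1-\epsilon)/\rho<1$,

$$G(\xi)=\rho^{-1}\sum_{\tau\ge0}q^\tau\Pr(\xi+v+\mathsf W_\tau=0).$$

Only one residue class of $\tau$ modulo $b$ contributes. For $|\xi|\le1$, its terms are $\lesssim(1+\tau)^{-1/2}e^{-w^2\tau/C}$, and they are $\gtrsim1/b$ for $b^2\le\tau\le2b^2$. Hence $G\asymp1$ on $[-1,1]$.

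From any other starting point, stop the walk when it enters $[-1,1]$. The process $q^\tau e^{\gamma(\xi+\mathsf W_\tau)}$ is a martingale for $\gamma=\gamma_+$ and for $\gamma=-\gamma_-$. The first is bounded up to the stopping time if $\xi<-1$, and the second if $\xi>1$. Optional stopping gives the two-sided bound on $G$, and (10) follows.

Moving the Fourier inversion line to $\operatorname{Re}\gamma=-w$ gives

$$G(\xi)=G_\infty e^{-\gamma_-\xi}+O(w^{-2}e^{-w\xi}).$$

The two-sided bound forces $G_\infty\asymp1$. The estimate for $\nabla G$ follows, since $\Lambda\ge C_0\ln(1/w)$. ■

*Proof of Lemma 5:* Put $\zeta=\xi_0+t$. Split the periodic source $u+\sigma\mathbf 1_{L+n\mathbb Z}$ into its parts $g_-,g_0,g_+$ on $(-\infty,0)$, $[0,\zeta]$ and $(\zeta,\infty)$. Write $S_\pm=G*g_\pm$.

By Lemma 4, $\nabla S_-\le-C^{-1}w^2S_-$ on $[0,L]$. Also $g_+(\xi)+S_+(\xi)\lesssim S(\zeta)e^{-\gamma_+(\zeta-\xi)}$ for $\xi\le\zeta+1$.

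Let $\mathcal M$ be the operator with symbol $M$. As in (14), applying $\nabla$ to (11) gives, for $\xi_0\le\xi\le\zeta$,

$$g_0(\xi)\le\Big[\mathcal Mg_0(\xi)-C^{-1}\epsilon w^2S_-(\xi)+CS(\zeta)e^{-\gamma_+(\zeta-\xi)}\Big]^+.\tag{18}$$

The function $\varphi=e^{-\gamma_c\xi}g_0$ is supported on at most $b(t+1)$ points. By the Cauchy–Schwarz inequality, at most a fraction $1/\pi$ of its Fourier energy lies in $|\theta|<1/(t+1)$. Parseval's identity and Lemma 3 therefore give

$$\|e^{-\gamma_c\xi}\mathcal Mg_0\|_2\le\big(1+w^2\mu^+-2c_*/t^2\big)\|\varphi\|_2$$

for an absolute constant $c_*>0$. Under the hypothesis, the factor is at most $1-c_*/t^2$. Since $\gamma_+>\gamma_c$, (18) yields $\|\varphi\|_2\le\Pi S(\zeta)e^{-\gamma_c\zeta}$.

Consequently $g_0$, $G*g_0$ and $S_+$ are at most $\Pi S(\zeta)e^{-\gamma_ct}$ within distance $1$ of $\xi_0$. Since $g_0(\xi_0)>0$, (18) gives the same bound for $S_-(\xi_0)$, and hence for $S(\xi_0)$. Now use $S(0)\le\Pi S(\xi_0)$ and $\gamma_c\ge2w$.

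The last assertion follows from $\mu\le2(100/\Lambda)^2$. ■

*Proof of Lemma 6:* The source has sum at most $2$ over a period. Outside $\mathcal A$ it is supported in $(L/4,L]$, so Lemma 4 gives $S(0)\lesssim e^{-\Lambda}$. Together with Lemma 5, this shows that $S(0)\le\Pi\delta^2$ throughout $\mathcal C$.

Call a coset $\xi+v\mathbb Z$ a *chain*. Along a chain,

$$X(\xi-v)-X(\xi)=\epsilon S(\xi)-u(\xi)-r+(1-\rho)X(\xi-v).\tag{19}$$

Sum (19) over $b$ steps, starting from $\xi\in[a,a+1]$. The left side becomes

$$X(\xi-a)-X(\xi)=-\sum_{j<a}p(\xi-j)\ge-2\sum_{j<a}u(\xi-j).$$

On $[0,a+1]$ we have $u\lesssim S\lesssim S(0)$. Hence

$$r\lesssim S(0)+(1-\rho)\max X,\tag{20}$$

where the maximum is over the points of any one chain in $[0,a+1]$. In particular, $r\lesssim\delta$.

Let $\xi_*\in(L-n,L]$ attain the minimum that defines $r$. Then $\epsilon S(\xi_*)\le r$ and $X(\xi_*-v)=0$. Between $\xi_*$ and $0$ we have $S\le\Pi\delta$. For $\xi_*\ge0$ this follows from (10). For $\xi_*<0$ there is no source between the two points, so Lemma 4 gives $S\lesssim S(\xi_*)+S(0)$ there.

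Following the chain of $\xi_*$ with (19), we find $X\le\Pi\delta$ at its points in $[0,a+1]$. Since $1-\rho\le rN$, (20) now gives $r\lesssim S(0)$. Thus $rN\le\Pi\delta^2<\delta$, and $\sigma=0$.

Every increment in (19) is now at most $\Pi\max S$ in absolute value. A unit step to the right inside the window increases $X$ by at most $2u\lesssim\max S$. Such steps connect all $a$ chains, because $b\equiv1\pmod a$. Since $\min X=0$, we get $\max X\le\Pi\max S$.

The normalization therefore gives $\max S\ge1/\Pi$. The bound on $\min S$ follows from (10) and $\gamma_-n\le3\Lambda$. ■

*Proof of Lemma 7:* We may assume $\xi_1\ge\zeta_0+10b$. Put

$$Y=\epsilon S+p/2,\qquad J=\min\{Y,\epsilon S\}=\epsilon S-p^-/2.$$

Since $\sigma=0$, (11) gives

$$\rho Y(\xi-v)=Y(\xi)-\epsilon^2S(\xi)-(\tfrac12-\epsilon)u(\xi)+\tfrac12u(\xi-1).\tag{21}$$

*Step 1: Every chain has an active point in $[\xi_1-a,\xi_1]$.*

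Let $\xi\ge\zeta_0$ be active, so that $Y(\xi)>\epsilon S(\xi)$. Follow its chain to the right until it reaches $[n,n+v)$, where $Y\lesssim S(0)$. If all the terms $u(\cdot-1)$ along the way vanished, (21) would give $Y(\xi)\lesssim S(0)$, contrary to the hypothesis.

So the chain of $\xi-1$ has an active point in $(\xi-1,\xi_1]$. Start from $\xi_1$ and repeat this $a-1$ times.

*Step 2: Activity propagates to the left.*

Suppose every chain has an active point in $[\zeta,\zeta+a]$, and $\zeta-7b\ge\zeta_0$. Put $e_0=\epsilon S(\zeta)$. By (10), $\epsilon S\asymp e_0$ on $[\zeta-7b,\zeta+a]$. At active points $J=\epsilon S$. Inside the window, (21) gives

$$J(\xi-v)\ge\min\{\epsilon S(\xi-v),\,J(\xi)-\epsilon^2S(\xi)\}$$

whenever the right side is positive. Over $O(b)$ steps the subtracted terms total $O(w^2e_0)$. Hence

$$J\asymp e_0,\qquad p^-\lesssim e_0\qquad\text{on }[\zeta-7b,\zeta].\tag{22}$$

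Inside the window, (11) reads $\rho EX=PX+J-r$. Since $rN=o(e_0)$, we get $(E-P)X\asymp e_0$ on the same interval. Summing over $b$ consecutive points of $\Gamma$ gives

$$\frac12\sum_{j=a}^{2a}p(\eta-j/b)-\frac12\sum_{j=0}^{a-1}p(\eta-j/b)\asymp be_0\tag{23}$$

for $\eta\in[\zeta-7b+1,\zeta]$.

Fix $\xi\in[\zeta-5b,\zeta-2b]$. Let $\psi$ be the tent function that rises from $0$ at $\xi$ to $1$ at $\xi+\sqrt b$, and returns to $0$ at $\xi+\sqrt b+a/4$. Multiplying (23) by $\psi$ and summing gives $\sum\Psi p\gtrsim b^3e_0$, where

$$2\Psi(\eta)=\psi(\eta+2a/b)+\sum_{j<a}\big[\psi(\eta+v+j/b)-\psi(\eta+j/b)\big].$$

On $I=[\xi-1,\xi+\sqrt b]$ we have $|\Psi|\lesssim\sqrt b$. Outside $I$ we have $-C\le\Psi\le0$, because $4v>1$, and $\Psi$ is nonzero at $O(b^2)$ points. By (22), it follows that

$$\sum_Ip^+\gtrsim b^{5/2}e_0.$$

Now iterate $\rho Ep=Pp+\nabla J$ for $\tau$ steps, and average over $b\le\tau<2b$. By (3) and (22), the terms containing $J$ total $O(\sqrt b\,e_0)$. Each point of $I$ lies in $\xi+\tau v+\mathbb Z$ for exactly one such $\tau$, and there it receives binomial weight $\gtrsim b^{-1/2}$. Therefore

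$$p(\xi)\ge C^{-1}b^{-3/2}\sum_Ip^+-C\sqrt b\,e_0\gtrsim be_0\asymp w^2S(\xi).$$

Start with $\zeta=\xi_1-a$, and repeat with $\zeta-3b$ in place of $\zeta$. This shows that $u\gtrsim w^2S$ on $[\zeta_0+7b,\xi_1-3b]$.

*Step 3: Growth.*

For $\xi\le t$ in this interval, put

$$U(t)=\sum_{\xi\le\eta\le t}u(\eta)e^{-\gamma_-(t-\eta)}.$$

Lemma 4 gives $U(t)\lesssim S(t)$, so $u(t)\gtrsim w^2U(t)$. Each step of length $1/b$ thus multiplies $U$ by at least $e^{-\gamma_-/b}(1+w^2/C)$. Since $bw^2=w/2$ and $\gamma_-=O(w^2)$, $U$ grows at exponential rate at least $\beta w$, for an absolute constant $\beta\in(0,1]$. As $U(\xi)\gtrsim w^2S(\xi)$, the lemma follows. ■
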